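\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\supp}{supp}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{How many sign patterns does Deep Convolutional Sparse Coding need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much randomness the forward pass needs in order to recover activation pathways in the Deep Convolutional Sparse Coding (DCSC) model of Murray and Tanner, which gives every neuron an independent random sign. For the identity and Walsh bases of coherence $\mu$, applied at $M$ positions with $\mu^{-1}\ll S\le\mu^{-2+\epsilon}$ activations each, we find a sharp threshold at $K_0=8M\mu^2S^2\log(1/(\mu^2S))$ sign patterns. Given any $(1-\epsilon)K_0$ patterns, one input defeats all of them, while from a longer random list no input defeats more than $(1+o(1))K_0$. We prove the upper bound for general deep networks. We match it up to constants for branching networks of any depth whose first layer is a well conditioned frame of bounded redundancy and near minimal coherence. Finally, we show that one fixed pattern recovers every pathway when the geometric mean of the hidden and latent sparsities is below $\mu^{-1}$, up to logarithms.
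\end{abstract}

\section{Introduction}
Deep convolutional networks alternate linear filters with sparsifying nonlinearities. Papyan, Romano and Elad \cite{PRE} analysed this computation as layered thresholding, and showed that it finds the active neurons of a linear generative network. Their guarantee covers all inputs at once, but permits only about $\mu^{-1}$ active neurons in a neighbourhood, where $\mu$ is the coherence of the weights. Murray and Tanner \cite{MT}, building on Schnass and Vandergheynst \cite{SV}, attached a random sign to each neuron. In the resulting DCSC model they gave a probabilistic bound in which $\mu^{-2}$ takes the place of $\mu^{-1}$.

The signs are regarded in \cite{MT} mainly as a device of the proof, but they have a cost. The encoder and decoder must share one random bit per neuron, the input must not depend on these bits, and weight sharing is lost. It is therefore natural to ask how many different sign patterns are needed. A single pattern gives the setting of \cite{PRE}, and the set of all patterns gives that of \cite{MT}. To our knowledge the range between them has not been studied.

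We answer this question with upper and lower bounds. For the networks in which they match, the answer is of order $N_Ld^2\log(1/d)$, where $N_L$ is the number of latent neurons and $d$ is the density of activations. For the identity and Walsh bases we also find the leading constant. Thus logarithmically many random bits suffice. Below the threshold one input defeats every pattern on the list, so it does not even help to let the encoder choose the pattern after seeing the input. We also show that hidden layers can pass the $\mu^{-1}$ barrier uniformly over inputs with fixed signs, provided that the latent code is sparser than they are. The upper bounds use the sampling idea of Ahlswede \cite{Ahl} and Newman \cite{New}. Most of the work is in the lower bounds, which rest on a new lemma on simultaneous interference.

\section{Sequential sparse coding with a list of sign patterns}
\subsection{The DCSC model and its failure count}
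We use the model of \cite{MT}, except that the data may have several channels and the filter widths are arbitrary. Logarithms are natural unless a base is shown.

\begin{definition}[DCSC model]
Layer $l\in\{0,\dots,L\}$ has $n_l$ channels at each of $M$ cyclic positions, and so $N_l=n_lM$ neurons. The dictionary $A^{(l)}\in\reals^{N_{l-1}\times N_l}$ consists of all shifts of $n_l$ unit norm filters, each occupying $\omega_l$ consecutive positions. A sign pattern is a tuple $D=(D^{(1)},\dots,D^{(L)})$ of diagonal $\pm1$ matrices. From an input $x=x^{(L)}$ the encoder computes
\[
x^{(l-1)}=A^{(l)}D^{(l)}x^{(l)} .
\]
The decoder receives $\hat x^{(0)}=x^{(0)}+v$, where $\|(A^{(1)})^Tv\|_\infty\le\zeta$. It forms the preactivations
\[
u^{(l)}=(A^{(l)}D^{(l)})^T\hat x^{(l-1)}
\]
and obtains $\hat x^{(l)}$ by keeping the $|\supp x^{(l)}|$ entries of $u^{(l)}$ of largest modulus. The activation pathway is recovered if $\supp\hat x^{(l)}=\supp x^{(l)}$ for all $l\ge1$.
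\end{definition}

Write $G^{(l)}=(A^{(l)})^TA^{(l)}-I$, so that the coherence is $\mu_l=\max_{i,j}|G^{(l)}_{ij}|$. A \emph{stripe} of layer $l$ is the set of neurons at $2\omega_l-1$ consecutive positions. Each row of $G^{(l)}$ is supported in a stripe.

\begin{definition}[Failure count]
An input defeats a pattern if the pathway is not recovered for some admissible noise and some breaking of ties. For a class $\cX$ of inputs, let
\[
F(K)=\min_{D_1,\dots,D_K}\ \max_{x\in\cX}\ \#\{r\le K: x\text{ defeats }D_r\},
\]
where repetitions in the list are allowed.
\end{definition}

The function $F$ is nondecreasing, and $F(K)/K$ is the best worst case failure probability achievable with a shared seed that is uniform on $K$ values. The equality $F(K)=K$ also excludes schemes in which the encoder tries all $K$ patterns and announces the best one, as in selected mapping \cite{BFH}.

Our classes $\cX$ consist of all vectors whose support lies in a given family and whose nonzero moduli lie in a given subset of $(0,1]$ containing $1$. Let $\cX_\pm=\cX\cap\{0,\pm1\}^{N_L}$, and note that $\cX$ lies in the convex hull of $\cX_\pm$. We fix numbers $S_l$ and $0<\beta_l\le\bar\beta_l$ such that, for every input and every pattern, $x^{(l)}$ has at most $S_l$ nonzeros per stripe, with moduli in $[\beta_l,\bar\beta_l]$. Decreasing $\beta_{L-1},\dots,\beta_1$ if necessary, we arrange that
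\begin{equation}\label{eq:beta}
\alpha_l\beta_{l-1}\le\beta_l\qquad(2\le l\le L),
\end{equation}
where $\alpha_l$ is the largest $\ell_1$ norm of a column of $A^{(l)}$. For example, suppose that the inputs are ternary and that the filters of each layer $l\ge2$ have $c_l$ nonzero entries, equal to $\pm c_l^{-1/2}$. Then $\beta_l=(c_{l+1}\cdots c_L)^{-1/2}$ is valid, even when filters overlap, and gives equality in \eqref{eq:beta}.

\subsection{Guarantees with one pattern and with all patterns}
The uniform guarantee of \cite{PRE} requires $\mu_lS_l\lesssim\beta_l/\bar\beta_l$ at every layer. Later work \cite{SPRE,ASE,LFZ} obtains weaker conditions for other pursuit algorithms, for instance in terms of the product dictionary. At the other extreme, the bound of \cite{MT} on the probability that a fixed input defeats a uniformly random pattern is
\begin{equation}\label{eq:MT}
2\sum_{l=1}^LN_l\exp\left(-\frac{\beta_l^2}{8(\bar\beta_l^2\mu_l^2S_l+\zeta_{l-1}^2)}\right),
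\end{equation}
where $\zeta_{l-1}$ is a worst case bound on the error inherited from the preceding layer. We do not use \eqref{eq:MT}. The inherited error itself depends on $D^{(l)}$, and our argument treats it separately from the concentration step.

For one layer, both extremes have recently been studied in the theory of superposition. Garg, Kleinberg and Peng \cite{GKP} show that uniform linear decoding needs a dimension nearly quadratic in the sparsity. Ivanitskiy, Jasper, King and Mixon \cite{IJKM} find the exact uniform threshold for real equiangular tight frames, while their paper and that of Vompa \cite{Vom} give nearly linear guarantees that hold with high probability. The closest question to ours is that of Kuppinger, Durisi and B\"olcskei \cite{KDB}, who show that for $\ell_0$ and $\ell_1$ recovery only part of the support need be random. Their concern is where the randomness lies, whereas ours is its amount.

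\section{Recovery of activation pathways from few sign patterns}
We need only the following standard inequalities.

\begin{theorem}[Hoeffding and Bernstein, see \cite{BLM}]\label{thm:conc}
Let $X$ be a sum of independent centred variables $X_i$ with $|X_i|\le h_i\le h$. Then $\E e^{tX}\le\exp(t^2\sum h_i^2/2)$ for all real $t$. For $s>0$,
\[
\prob(X\ge s)\le\exp\left(-\frac{s^2}{2\sum h_i^2}\right)
\quad\text{and}\quad
\prob(X\ge s)\le\exp\left(-\frac{s^2}{2\E X^2+2hs/3}\right).
\]
\end{theorem}

Our first result applies to every DCSC network. Assume that $\theta=1/2-\zeta/\beta_1>0$ and that some $\mu_l>0$, and put
\[
\sigma_l=\mu_l\sqrt{S_l}\,\frac{\bar\beta_l}{\beta_l},\qquad
\cI=\frac{\theta^2}{2\sum_l\sigma_l^2}-\sum_{l:\mu_l>0}\log(2N_l),\qquad
N=\sum_{l:\mu_l>0}N_l .
\]
Let $H=\log|\cX_\pm|$. The \emph{receptive field} of a stripe is the set of input neurons joined to it through the encoder. Let $e^{H_l}$ bound the number of restrictions of members of $\cX_\pm$ to the receptive field of any one stripe of layer $l$.

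\begin{theorem}[Few patterns suffice]\label{thm:upper}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\log K<\cI$, then with probability at least $1-\delta$ no input defeats more than $(H+\log(1/\delta))/(\cI-\log K)$ of $K$ independent uniform patterns. In particular
\[
F(K)\le\frac{H}{\cI-\log K}.
\]
\item[(b)] If $\sum_l\sigma_l\sqrt{2H_l+2\log(2N/\delta)}<\theta$, then with probability at least $1-\delta$ one uniform pattern recovers the pathway of every input.
\item[(c)] Part (b) also holds when one sign is drawn per channel and shared by all positions, with $\sigma_l\sqrt{2\omega_l-1}$ in place of $\sigma_l$. If in addition $\cX$ is shift invariant, then $N$ may be replaced by $N/M$.
\end{enumerate}
\end{theorem}

For $1\le s\le b$ there are at most $(2eb/s)^s$ ternary vectors of length $b$ with at most $s$ nonzeros. Suppose that each receptive field holds at most $s$ active inputs, and that the depth, the dynamic range and $1/\theta$ are bounded. Up to logarithms, (b) then asks only for $\mu_l\sqrt{S_ls}\lesssim1$, in place of $\mu_lS_l\lesssim1$. Part (c) gives such a guarantee for an ordinary convolutional network, at the cost of a factor depending on the filter width.

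For the lower bounds we take $\zeta=0$. Let $\omega_1$ divide $M$, and split the neurons of each layer into $M/\omega_1$ \emph{cells}, each covering $\omega_1$ consecutive positions. Let $\cX_S$ be the class of ternary inputs with at most $S\ge1$ nonzeros in each cell. Our main theorem shows that Theorem \ref{thm:upper}(a) is asymptotically exact.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $L=1$, $\omega_1=1$, $n_0=m$ and $n_1=2m$, where $m\to\infty$ through powers of two. Let the filters be the columns of $[I\ U]$, where $U$ is the orthogonal Walsh--Hadamard matrix, so that $\mu=m^{-1/2}$. Take $\cX=\cX_S$ and suppose that
\[
\frac{S}{\sqrt m}\to\infty,\qquad \frac{\log(m/S)}{\log\log m}\to\infty,\qquad \log(MK)=o(m/S).
\]
Then
\[
F(K)=(1+o(1))\min\{K,K_0\},\qquad K_0=8M\mu^2S^2\log(m/S).
\]
Moreover, for each fixed $\epsilon>0$, eventually $F(K)=K$ for all $K\le(1-\epsilon)K_0$.
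\end{theorem}

Hence, in this regime, a fixed failure probability $\delta\in(0,1)$ costs $\log_2(K_0/\delta)+o(1)$ shared bits, compared with the $2mM$ bits used in \cite{MT}. No design of the list improves asymptotically on a random one. The constant $8$ is the one that appears in \eqref{eq:MT}.

The order of magnitude does not depend on the algebra of Walsh functions, and it persists at any depth.

\begin{definition}[Regular branching network]
Let $R\ge2$ and $\mu=\mu_1$. A network is an $R$-regular branching network if
\[
(1+1/R)I\preceq A^{(1)}(A^{(1)})^T\preceq RI,\qquad \mu^2n_1\omega_1\le R,
\]
and for $l\ge2$ we have $\omega_l=1$, each row of $A^{(l)}$ has one nonzero entry, and each column has $c_l$ nonzero entries, equal to $\pm c_l^{-1/2}$. We write $c=c_2\cdots c_L=n_1/n_L$, with $c=1$ if $L=1$.
\end{definition}

Every representation of an input in $\cX_S$ then has density at most $d=S/(n_L\omega_1)$ in each cell. The eigenvalues of $G^{(1)}$ have moduli in $[1/R,R]$, and its columns have at most $2n_1\omega_1$ nonzeros, so $\mu^2n_1\omega_1\ge1/(2R^2)$. Thus $d$ is comparable to $\mu^2cS$, where $cS$ is the sparsity per cell of the first layer.

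\begin{theorem}[Every regular branching network]\label{thm:deep}
For each $R$ there is $\epsilon>0$ such that the following hold for every $R$-regular branching network with $\cX=\cX_S$ and $d\log N_1\le\epsilon$.
\begin{enumerate}
\item[(i)] If $Sd\log(2e/d)\le\epsilon$, then $F(K)=0$ for all $K$.
\item[(ii)] $F(K)\le48R\,N_Ld^2\log(2e/d)$ for all $K\le e^{\epsilon/d}$.
\item[(iii)] If $Sd\ge1/\epsilon$ and $\mu c\log N_1\le\epsilon$, then $F(K)=K$ for all $K\le\epsilon N_Ld^2$.
\item[(iv)] If $\mu S\ge1/\epsilon$, then $F(K)=K$ for all $K\le\epsilon N_Ld^2\log\big(1/(d\log N_1)\big)$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iv) agree up to constants when $d\le(\log N_1)^{-2}$. Since $Sd$ is comparable to $\mu^2(cS)S$, parts (i) and (iii) show that the geometric mean condition is sharp up to a logarithm when $\mu c\log N_1\le\epsilon$. Note also that $N_Ld^2=(M/\omega_1)Sd$. In the range of (iii), therefore, the list must be longer than the number of cells.

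The difficulty in the lower bounds is that attacking one neuron is not enough. Fix a neuron and a support of size $S$, and let the $r$th pattern reverse the first $rS/K$ signs of that support. The interference at the neuron changes sign along the list, so some pattern reduces it to $O(\mu S/K)$. This is Knuth's balancing scheme \cite{Knu,ABCO}, and it protects that neuron with only $O(\mu S)$ patterns. We therefore let each pattern have its own target neuron. In the next lemma, the random vector $g^r$ represents a random row of the interference matrix of the $r$th pattern.

\begin{lemma}[Simultaneous interference]\label{lem:main}
Fix positive constants $a,\kappa,v_-,v_+$, and consider a sequence of instances of the following data. A set $J$ of $n$ indices is partitioned into cells of size at most $b$. We are given a positive integer $S$, with $d=S/b$, and a number $\nu\ge\max\{1,\log n\}$. Each of $K\ge1$ finitely valued random vectors $g^r\in\reals^J$ satisfies
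\begin{equation}\label{eq:hyp}
\|g^r\|_2^2\le\kappa,\quad \|g^r\|_\infty\le h,\quad
\frac{v_-}{n}\le\E(g^r_j)^2\le\frac{v_+}{n}\ \ (j\in J),\quad
\E\,g^r(g^r)^T\preceq\frac{\kappa}{n}I .
\end{equation}
Suppose that $d\nu\to0$, $h\nu\to0$ and $Sd\to\infty$, and that one of the following holds:
\begin{enumerate}
\item[(A)] $K=o(nd^2)$;
\item[(B)] $h/d\to0$ and $K\le\lambda nd^2\log(1/(d\nu))$, for a constant $\lambda<2v_-^2/(a^2v_+)$.
\end{enumerate}
Then eventually there is $z\in\{0,\pm1\}^J$, with at most $S$ nonzeros in each cell, such that every $g^r$ takes a value $g$ with $|\langle g,z\rangle|>a$.
\end{lemma}

The lemma is a sparse, ternary relative of the coefficient theorems of de Leeuw, Kahane and Katznelson \cite{LKK} and Nazarov \cite{Naz}, which produce a bounded function with many large coefficients. Its proof runs a martingale which in case (B) is a Riesz product. We borrow the retirement of saturated coordinates from discrepancy theory \cite{LM}, and the repeated repair of violated requirements is in the spirit of Moser and Tardos \cite{MoT}.

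\begin{proof}
We construct a fractional vector $y$ and then round it. Fix a small constant $\eta\in(0,1/4)$ and put $a'=a+2\eta$. Implied constants may depend on $\eta$ and on the constants in the statement. In case (A) set $p=\gamma=\sqrt{\max\{h,d\}/\nu}$. In case (B) set
\[
\Delta=1/(d\nu),\qquad p=(1-3\eta)d,\qquad \gamma=p\Delta^{1-\eta}\le\Delta^{-\eta}/\nu .
\]
In both cases $h/p\to0$ and $\gamma\nu\to0$, and eventually $K\le n$.

\medskip\noindent\emph{The process.}
The state consists of vectors $y,w\in\reals^J$, initially $y_j=0$ and $w_j=p$. We write $w(Q)=\sum_{j\in Q}w_j$, and $\circ$ for the entrywise product. Indices are retired, and never changed again, by the following rules.
\begin{itemize}
\item In case (A), retire $j$ once $|y_j|>\gamma$, and retire a whole cell $Q$ once $\|y_Q\|_2^2>Sd/16$.
\item In case (B), retire $j$ once $w_j>\gamma$, and retire a whole cell $Q$ once $w(Q)>(1-2\eta)S$.
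\end{itemize}
Let $\Omega$ be the set of indices not yet retired. Each $r\le K$ is either marked or unmarked, and initially all are unmarked. We stop at the first time $T$ at which all are marked, or $w(\Omega)<(1-\eta)np$, or $t_*=\lceil(1+\eta)K\rceil$ moves have been made.

To make a move, take the first unmarked $r$ and put
\[
V(g)=\sum_{j\in\Omega}w_jg_j^2,\qquad \bar V=\E V(g^r)\ge(1-\eta)v_-p .
\]
Draw $g$ from the law of $g^r$ reweighted by the density $V^2\mathbf 1\{V\ge\eta\bar V\}/Z$. By Jensen's inequality the normalising constant satisfies
\[
Z\ge(1-\eta^2)\bar V^2\ge(1-\eta)^3v_-^2p^2 .
\]
Let $s=\langle g,y\rangle$. If $|s|\ge a'$, put $\xi=0$. Otherwise draw $\xi\in\{a'-s,-a'-s\}$ with mean zero, so that its variance is $a'^2-s^2$. Define $f_j=\xi g_j/V(g)$ for $j\in\Omega$, and $f_j=0$ elsewhere. The new state is
\[
y'=y+f\circ w,\qquad
w'=\begin{cases}w&\text{in case (A)},\\ w+f\circ y&\text{in case (B)}.\end{cases}
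\]
Then $|\langle g,y'\rangle|=|s+\xi|\ge a'$. We mark $r$, call $g$ its \emph{witness}, and record the value $\langle g,y'\rangle$. We unmark every other marked index for which the inner product of its witness with $y'$ differs from its recorded value by more than $\eta$.

Since $|\xi|\le2a'$ and $V(g)\ge\eta\bar V$, we have $\|f\|_\infty=O(h/p)=o(1)$ and $\|f\|_2=O(1/p)$. The reweighting cancels the denominator $V^2$ in $ff^T$. Conditionally on the past, \eqref{eq:hyp} therefore gives
\begin{equation}\label{eq:f}
\E f=0,\qquad \E f_j^2\le\tau:=\frac{a'^2v_+}{(1-\eta)^3v_-^2\,np^2},\qquad \E ff^T\preceq\frac{\kappa\tau}{v_+}I .
\end{equation}
In case (B) we have $v_-/n\le h^2=o(d^2)$, so $np^2\to\infty$ and $\tau\to0$. The inequality on $\lambda$ is strict, so we may choose $\eta$ small enough that eventually
\begin{equation}\label{eq:time}
t_*\tau\le2(1-4\eta)\log\Delta\qquad\text{in case (B)}.
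\end{equation}

\medskip\noindent\emph{The fractional vector stays sparse.}
At all times, and for every cell $Q$,
\begin{equation}\label{eq:inv}
\|y\|_\infty\le2\gamma,\qquad \|y_Q\|_1\le(1-\eta)S .
\end{equation}
In case (A), a move changes $y$ by $o(\gamma)$ in $\ell_\infty$ and by $O(1)$ in $\ell_2$. The retirement rules give the first bound, and also $\|y_Q\|_2\le\sqrt{Sd}/4+O(1)\le\sqrt{Sd}/2$. Hence $\|y_Q\|_1\le S/2$. In case (B),
\begin{equation}\label{eq:riesz}
w'_j\pm y'_j=(w_j\pm y_j)(1\pm f_j).
\end{equation}
So $|y_j|\le w_j$ is preserved, and a move multiplies each $w_j$ by at most $1+o(1)$. The retirement rules again give \eqref{eq:inv}.

\medskip\noindent\emph{Few moves are repeated.}
Let $\phi_r=1$ if $r$ is unmarked. If $r$ is marked, let $\phi_r$ be the square of its displacement from the recorded value, divided by $\eta^2$. A move lowers $\phi_r$ from $1$ to $0$ for the chosen $r$. For a previously marked index with witness $\tilde g$, the displacement changes by $\langle\tilde g\circ w,f\rangle$. This has mean zero, and its variance is $O(\tau\gamma^2)$ by \eqref{eq:f}, because $w\le\gamma$ on $\Omega$. Unmarking only truncates $\phi_r$ at $1$. The conditional expected change of $\sum_r\phi_r$ is thus at most
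\[
-1+O(K\tau\gamma^2)=-1+o(1).
\]
Indeed, $K\tau\gamma^2$ is $O(K/n)$ in case (A) and $O(\Delta^{-2\eta}\log\Delta)$ in case (B). The sum starts at $K$ and is nonnegative, so $\E T\le(1+o(1))K$. By Markov's inequality,
\begin{equation}\label{eq:timeout}
\prob(T=t_*)\le\frac{1+o(1)}{1+\eta}.
\end{equation}

\medskip\noindent\emph{Little weight is retired.}
We claim that at time $T$,
\begin{equation}\label{eq:retire}
\prob\big(w(\Omega)<(1-\eta)np\big)\to0 .
\end{equation}
In case (A), $y$ is a martingale, so $\E\|y\|_2^2\le t_*\tau np^2=O(K)=o(nd^2)$. Eventually $\gamma\ge d$, and so the number of retired indices is at most
\[
\|y\|_2^2\left(\frac1{\gamma^2}+\frac{16b}{Sd}\right)\le\frac{17\|y\|_2^2}{d^2}.
\]
Its expectation is $o(n)$, which proves \eqref{eq:retire} in this case.

In case (B), consider
\[
\Psi=\frac12\sum_j\left[(w_j+y_j)^{1+\eta}+(w_j-y_j)^{1+\eta}\right]\ \ge\ \sum_jw_j^{1+\eta}.
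\]
For all sufficiently small $|s|$ we have $(1+s)^{1+\eta}\le1+(1+\eta)s+\eta(1+2\eta)s^2/2$. By \eqref{eq:f} and \eqref{eq:riesz}, a move multiplies $\Psi$ in conditional expectation by at most $1+\eta(1+2\eta)\tau/2$. At time $T$, \eqref{eq:time} then gives
\[
\E\Psi\le np^{1+\eta}\Delta^{\eta(1+2\eta)(1-4\eta)}\le np^{1+\eta}\Delta^{\eta(1-2\eta)} .
\]
The indices with $w_j>\gamma$ carry weight at most $\Psi/\gamma^\eta$, whose expectation is at most $np\Delta^{-\eta^2}=o(np)$.

It remains to control the retired cells and the total weight. For any $Q\subseteq J$, the weight $w(Q)$ is a martingale starting at $p|Q|$. Its increments have conditional variance at most
\[
O(\tau)\sum_{j\in Q\cap\Omega}y_j^2\le O(\tau\gamma)\,w(Q).
\]
Its variance at time $T$ is therefore $O(t_*\tau\gamma\,p|Q|)=o(p|Q|)$, uniformly in $Q$. A retired cell has gained at least $\eta S$ in weight, and has weight at most $S$. By Chebyshev's inequality the expected weight of all retired cells is at most
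\[
\sum_{\text{cells }Q}S\cdot\frac{o(p|Q|)}{\eta^2S^2}=o(np).
\]
Taking $Q=J$, and recalling that $np\to\infty$, shows that $w(J)/(np)\to1$ in probability. These three estimates prove \eqref{eq:retire}.

\medskip\noindent\emph{Rounding.}
By \eqref{eq:timeout} and \eqref{eq:retire}, eventually some outcome ends with every $r$ marked. Fix such an outcome, so that each witness satisfies $|\langle g,y\rangle|\ge a+\eta$. Independently for each $j$, let $z_j=\operatorname{sign}(y_j)$ with probability $|y_j|$, and let $z_j=0$ otherwise. By \eqref{eq:inv} and Bernstein's inequality, each witness $g$ and each cell $Q$ satisfy
\[
\prob\big(|\langle g,z-y\rangle|\ge\eta\big)\le2\exp\left(-\frac{\eta^2}{4\kappa\gamma+h}\right),\qquad
\prob\big(\|z_Q\|_0>S\big)\le e^{-\eta^2S/3}.
\]
Both exponents are of larger order than $\nu$, since $\gamma\nu\to0$, $h\nu\to0$ and $S/\nu=Sd/(d\nu)\to\infty$. There are at most $2n\le2e^\nu$ of these events, so some $z$ avoids them all.
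\end{proof}

We now prove the three theorems.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\Gamma_l=\|G^{(l)}D^{(l)}x^{(l)}\|_\infty/\beta_l$ and $\Gamma(x,D)=\sum_l\Gamma_l$. We first show that $\Gamma<\theta$ implies recovery. We have
\[
u^{(l)}-x^{(l)}=D^{(l)}G^{(l)}D^{(l)}x^{(l)}+D^{(l)}(A^{(l)})^T\big(\hat x^{(l-1)}-x^{(l-1)}\big).
\]
Let $e_l=\|u^{(l)}-x^{(l)}\|_\infty/\beta_l$, so that $e_1\le\Gamma_1+\zeta/\beta_1$. If $e_{l-1}<1/2$, then the threshold $\beta_{l-1}/2$ separates the active neurons of layer $l-1$ from the inactive ones. That support is then recovered, and $\|\hat x^{(l-1)}-x^{(l-1)}\|_\infty\le e_{l-1}\beta_{l-1}$. By \eqref{eq:beta}, $e_l\le\Gamma_l+e_{l-1}$. Induction gives $e_l\le\Gamma+\zeta/\beta_1<1/2$ at every layer.

For (a), fix $x\in\cX_\pm$. The vector $x^{(l)}$ depends only on $D^{(l+1)},\dots,D^{(L)}$. Given these matrices, each entry of $G^{(l)}D^{(l)}x^{(l)}/\beta_l$ is a sum of independent signs whose coefficients have $\ell_2$ norm at most $\sigma_l$. For $t>0$, Theorem \ref{thm:conc} gives
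\[
\E\big[e^{t\Gamma_l}\mid D^{(l+1)},\dots,D^{(L)}\big]\le2N_le^{t^2\sigma_l^2/2},
\]
while $\Gamma_l=0$ if $\mu_l=0$. Integrate out $D^{(1)},D^{(2)},\dots$ in that order and take $t=\theta/\sum_l\sigma_l^2$. This yields $\E e^{t(\Gamma-\theta)}\le e^{-\cI}$.

Suppose that some $x\in\cX$ defeats $j$ patterns, indexed by a set $Y$. Then $\sum_{r\in Y}\Gamma(x,D_r)\ge j\theta$. The sum is convex in $x$, so the same inequality holds for a member of $\cX_\pm$. By independence, Markov's inequality and a union bound over that member and over $Y$, this event has probability at most $e^HK^je^{-j\cI}$. This is below $\delta$ when $j>(H+\log(1/\delta))/(\cI-\log K)$. Letting $\delta\to1$ gives the bound on $F(K)$.

For (b), each entry of $G^{(l)}D^{(l)}x^{(l)}/\beta_l$ is a linear function of the restriction of $x$ to one receptive field. For a fixed restriction of a member of $\cX_\pm$, its modulus exceeds $\sigma_l\sqrt{2H_l+2\log(2N/\delta)}$ with probability at most $\delta e^{-H_l}/N$. Take a union bound over restrictions and over the $N$ entries in layers with $\mu_l>0$. By convexity, $\Gamma<\theta$ on all of $\cX$ with probability at least $1-\delta$.

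For (c), the coefficient of one shared sign is a sum of at most $2\omega_l-1$ of the previous coefficients. By Cauchy--Schwarz the new coefficients have $\ell_2$ norm at most $\sigma_l\sqrt{2\omega_l-1}$, and the proof of (b) applies. The signed encoder now commutes with shifts. If $\cX$ is shift invariant, it is therefore enough to check one entry per channel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $\theta=1/2$ and $\sigma_1^2=S/m$, so
\[
H\le MS\log(4em/S),\qquad \cI-\log K=\frac{m}{8S}-\log(4mMK)=(1-o(1))\frac m{8S}.
\]
Theorem \ref{thm:upper}(a) gives $F(K)\le(1+o(1))K_0$, and trivially $F(K)\le K$.

For the lower bound, fix $\epsilon\in(0,1)$ and consider first one position. Let $D_1,\dots,D_k$ be arbitrary patterns, where
\[
k=\big\lfloor(1-\epsilon)^4\,8(S^2/m)\log(m/S)\big\rfloor .
\]
Note that $k\to\infty$ and $k=o(S)$. Index the columns of $I$ by a vector space over $\mathbb F_2$, and let $J$ be a subspace of size $n=m/4$. The columns of $U$ fall into $n$ classes of four, according to their restriction to $J$. The restrictions of different classes are orthogonal and have squared norm $1/4$.

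In each class designate two columns as \emph{probes}, and give each probe $i$ a sign $\chi_i$. Call a class good for $r$ if $(D_r)_{ii}\chi_i$ takes opposite values at its two probes. For random $\chi$, the probability that fewer than $n/4$ classes are good for a given $r$ is at most $e^{-n/8}$. As $k\le m$, we can fix $\chi$ so that every $r$ has at least $n/4$ good classes.

Let $g^r\in\reals^J$ be the restriction of a uniformly chosen good class, multiplied entrywise by the signs that $D_r$ gives to the identity columns indexed by $J$. Then \eqref{eq:hyp} holds with $\kappa=1$, $v_-=v_+=1/4$ and $h=m^{-1/2}$. We apply Lemma \ref{lem:main}(B) with one cell, $b=n$, sparsity $S'=\lfloor(1-\epsilon)S\rfloor$, $a=1/2$, $\nu=\log m$ and $\lambda=2(1-\epsilon)$. Here $d=4S'/m$, and the required limits follow from the hypotheses on $S$. Moreover, eventually
\[
\lambda nd^2\log(1/(d\nu))=(1+o(1))(1-\epsilon)^3\,8(S^2/m)\log(m/S)\ge k .
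\]
We obtain a vector $z$ and, for each $r$, a good class whose vector $g$ satisfies $|s_r|>1/2$, where $s_r=\langle g,z\rangle$.

Let $x$ equal $z$ on the identity columns indexed by $J$, equal $\chi$ on the probes of these at most $k$ classes, and vanish elsewhere. It has at most $S'+2k\le S$ nonzeros. The columns of $U$ are orthonormal, so under $D_r$ a column $i$ in the class chosen for $r$ has preactivation of modulus $|s_r+(D_r)_{ii}x_i|$. For the two inactive columns this is $|s_r|$. For one of the two active probes it is $\big||s_r|-1\big|$, which is smaller. Hence $x$ defeats every $D_r$.

Finally, given at most $Mk$ patterns on $M$ positions, assign at most $k$ of them to each position and use this construction there. The positions do not interact. Under each pattern some inactive neuron strictly outranks an active one, so $F(K)=K$ for $K\le Mk$. Since $F$ is nondecreasing and $\epsilon$ is arbitrary, the theorem follows.
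\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
We have $\beta_l=\bar\beta_l=(c_{l+1}\cdots c_L)^{-1/2}$, and $\mu_l=0$ for $l\ge2$. A stripe meets at most three cells, so
\[
\sigma_1^2\le3\mu^2cS\le3Rd,\qquad H_1\le3S\log(2e/d),\qquad H\le N_Ld\log(2e/d).
\]
For small $\epsilon$, Theorem \ref{thm:upper}(b) with $\delta=1/2$ gives a pattern that no input defeats under the hypothesis of (i). Repeating that pattern proves (i). In (ii) we have $\cI-\log K\ge1/(48Rd)$ for small $\epsilon$, and Theorem \ref{thm:upper}(a) applies.

Suppose that (iii) or (iv) fails for a sequence of networks and lists with $\epsilon\to0$. Put $h=\mu c$ and $\nu=\log N_1$. In the case of (iv),
\[
h/d=\mu n_1\omega_1/S\le R/(\mu S)\to0,\qquad Sd\ge(\mu S)^2/R .
\]
In both cases, therefore, $d\nu\to0$, $h\nu\to0$ and $Sd\to\infty$. Also $N_L\to\infty$, and eventually $K\le N_L$.

Define
\[
P_r=\sqrt c\,D_r^{(1)}A^{(2)}D_r^{(2)}\cdots A^{(L)}D_r^{(L)},\qquad W_r=G^{(1)}P_r .
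\]
Column $j$ of $P_r$ is a $\pm1$ vector supported on a block $B_j$ of size $c$. The blocks partition the first layer and do not depend on $r$. Hence the entries of $W_r$ have modulus at most $h$, its columns have squared norm at least $c/R^2$, and $W_r^TW_r\preceq R^2cI$.

For a nonzero ternary input $z$, the entries of $\sqrt c\,u^{(1)}$ agree in modulus with those of
\[
(A^{(1)})^TA^{(1)}P_rz=P_rz+W_rz .
\]
This vector has norm at most $R\|P_rz\|_2$, and $\|P_rz\|_2^2$ is the number of active neurons in the first layer. So some active neuron $i$ has $\sqrt c\,|u_i^{(1)}|\le R$. To defeat $D_r$ it is enough to find an inactive neuron $i$ with $|(W_rz)_i|>R$.

We reserve inactive neurons in advance. Choose $J\subseteq\{1,\dots,N_L\}$ by fair coins, and let $Y=\bigcup_{j\notin J}B_j$. A block contributes at most $ch^2$ to the squared norm of a column of $W_r$. By Hoeffding's inequality, the probability that this column has less than a quarter of its squared norm on $Y$ is at most $\exp(-1/(8R^2h^2))$. There are at most $KN_L\le N_1^2$ columns in all, and $h\nu\to0$. We can therefore fix $J$, with $n=|J|\ge N_L/4$, so that every column of every $W_r$ has squared norm at least $c/(4R^2)$ on $Y$.

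For a given $r$, let $q_i$, $i\in Y$, be the rows of $W_r$ restricted to $J$. Put $\rho_i=\max\{1,\|q_i\|_2\}$ and $Z_r=\sum_{i\in Y}\rho_i^2$, and let $g^r=q_i/\rho_i$ with probability $\rho_i^2/Z_r$. Then
\[
\E\,g^r(g^r)^T=\frac1{Z_r}\sum_{i\in Y}q_iq_i^T,\qquad
\frac{nc}{4R^2}\le Z_r\le N_1+R^2nc\le(4+R^2)nc .
\]
Thus \eqref{eq:hyp} holds with $\kappa=v_+=4R^4$ and $v_-=1/(4R^2(4+R^2))$. Apply Lemma \ref{lem:main} with $a=R$, $b=n_L\omega_1$ and the input cells intersected with $J$, using case (A) for (iii) and case (B) for (iv). It gives $z\in\cX_S$, supported in $J$, such that for each $r$ some $i\in Y$ has $|(W_rz)_i|>R$. All neurons of $Y$ are inactive, so $z$ defeats the entire list. This is a contradiction.
\end{proof}

\section{Concluding remarks}
For dense latent codes the signs of the DCSC model cannot be dispensed with, but very few sign patterns are needed. Our contributions are a) the number of patterns, asymptotically in Theorem \ref{thm:sharp} and up to constants in Theorem \ref{thm:deep}(ii) and (iv), and b) a uniform guarantee with fixed signs, governed by the geometric mean of the hidden and latent sparsities. The proof of Theorem \ref{thm:deep}(iii) and (iv) never compares the matrices $W_r$ with one another. It therefore still applies if each seed has its own regular first dictionary, with $\mu$ the largest coherence. Within this class, redesigning the weights for every seed gains at most a constant factor over changing their signs, in the range where our bounds match.

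The lower bounds concern the forward pass and make no claim about iterative decoders. A logarithmic gap remains when the hidden layers are beyond the $\mu^{-1}$ barrier but the latent code is not. Our optimal lists are also random, and it would be useful to construct them explicitly.

\end{document}
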